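\documentclass[11pt]{article}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\al}{\alpha}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\DD}{\mathbb D}
\newcommand{\MM}{\mathbb M}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Go}{\mathbf G}
\newcommand{\Ro}{\mathbf R}
\newcommand{\nn}{{\bm\Phi}}
\newcommand{\err}{\mathcal E}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\id}{Id}

\title{A short convergence proof for regularizing networks\\
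in nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks solve an inverse problem by a classical regularization
followed by a neural network that becomes data-consistent in the limit. The main
theorem of Boink, Haltmeier, Holman and Schwab states that they form a convergent
regularization method. We prove this theorem with one comparison inequality, by
choosing the parameter to nearly minimize the sum of the parameter and the
oscillation of the reconstruction over the noise ball. The proof uses neither a
Lipschitz bound nor the convergence of the classical method, and it gives a single
parameter choice for all solutions. An example shows that the parameter choice of
the classical method, which the original proof takes over, can fail. We also derive
the accompanying theorem on convergence rates from one Lipschitz estimate.
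\end{abstract}

\section{Introduction}

Consider a continuous forward operator $\Fo\colon\DD\subseteq\XX\to\YY$, linear or
not, where $\XX$ and $\YY$ are Banach spaces. The associated inverse problem is to
\begin{equation}\label{eq:ip}
 \text{estimate $x\in\DD$ from $y^\delta\in\YY$ with }
 \norm{\Fo(x)-y^\delta}\le\delta\,.
\end{equation}
For exact data, a solution is singled out by a right inverse of $\Fo$, that is, a
mapping $\Go_0\colon\Fo(\DD)\to\DD$ with $\Fo\Go_0=\id$. Since $\Go_0$ is typically
discontinuous, noisy data are treated with continuous substitutes
$\Go_\al\colon\YY\to\XX$. Composing these with neural networks
$\nn_\al\colon\XX\to\XX$ gives the two-step reconstructions
\begin{equation}\label{eq:two}
 \Ro_\al\coloneqq\nn_\al\Go_\al\,,\qquad\al>0\,.
\end{equation}
Boink, Haltmeier, Holman and Schwab give conditions under which $(\Ro_\al)_{\al>0}$
is a regularization of a learned right inverse $\nn_0\Go_0$
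\cite[Theorem~2.5]{BHHS}. The purpose of this paper is a simpler proof of that
theorem. We also cover their result on convergence rates \cite[Theorem~3.4]{BHHS}.
All numbering and comments refer to the version of \cite{BHHS} from March 2020.

\subsection*{Background}

For linear problems, methods of the form \eqref{eq:two} were analyzed by Schwab,
Antholzer and Haltmeier. If the network does not depend on $\al$, convergence
follows at once from its Lipschitz continuity \cite[Theorem~2.4]{SAH19}. Networks
depending on $\al$ are treated in \cite[Theorem~3.2]{SAH20}, where the effect of the
noise is bounded by a multiple of $\delta\norm{\Go_\al}$. For later developments in
the linear case see \cite{FGH,HH,HN}.

In the nonlinear case no operator norm is available, and we know of two arguments.
The first is that of \cite{BHHS}. It takes a parameter choice that is admissible for
$(\Go_\al)_{\al>0}$, splits the error, removes the network with a uniform Lipschitz
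bound, and splits again. This is correct for parameter choices that do not depend on
$y^\delta$. For the others, one of the resulting terms need not vanish; see
Example~\ref{ex:fail}.

The second is the textbook argument that pointwise approximations are
regularizations \cite[Proposition~3.4]{EHN}, of which
\cite[Proposition~2.8]{HN} and \cite[Proposition~7]{HH} are recent accounts. Given
exact data $y$, one selects for each accuracy $\varepsilon$ a parameter
$\al(\varepsilon)$, and then a radius of continuity $\tau(\varepsilon)$ of
$\Ro_{\al(\varepsilon)}$ at $y$. One modifies $\tau$ to be continuous and strictly
increasing, inverts it, and uses $\al\circ\tau^{-1}$. This suffices for the theorem
as it is worded in \cite{BHHS}, but the resulting rule depends on the unknown $y$.

The connection between regularizability and pointwise limits of continuous mappings
is classical. It goes back to Vinokurov \cite{Vin1,Vin2}; see also the monograph
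\cite{BG}. We claim no novelty for this principle. We have not had access to the
full texts of these three works, and rules related to the one below may occur there.

\subsection*{Parameter choice by minimal oscillation}

The exact data are unknown, but they lie in the ball $B_\delta(y^\delta)$, which is
known. Hence the diameter of $\Ro_\al(B_\delta(y^\delta))$ bounds the effect of the
noise. We need both this diameter and $\al$ to be small, so we minimize their sum.
Comparison with any fixed parameter shows that the minimal value tends to zero with
$\delta$, and this is the whole proof. Testing a minimizer against a fixed
competitor is a device borrowed from the analysis of Tikhonov regularization
\cite{EHN}; here it is applied to the parameter. The final splitting into noise and
approximation error is the usual one, as in \cite{BHHS,EHN,SAH20}.

Compared with the first argument above, we need no parameter choice for
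$(\Go_\al)_{\al>0}$, no Lipschitz constant and no second splitting. Compared with
the second, there are no auxiliary functions to construct, make monotone and invert.
Moreover, the rule depends only on $\delta$ and $y^\delta$. No result from the
literature is used in the proofs.

\subsection*{Outline}

Section~\ref{sec:conv} contains the definitions, the proof of the main theorem and
the example. Convergence rates are treated in Section~\ref{sec:rates}, and
Section~\ref{sec:end} gives a brief summary.

\section{Convergence of regularizing networks}\label{sec:conv}

We keep $\Fo$ as above and fix a right inverse $\Go_0$. By $B_\delta(y)$ we denote
the closed ball in $\YY$ with center $y$ and radius $\delta$. The diameter of a set
may be infinite.

\subsection{Regularization methods}

The following notions are those of \cite[Definition~2.1]{BHHS}.

\begin{definition}[Regularization]\label{def:reg}
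A parameter choice is a function $\al^*\colon(0,\infty)\times\YY\to(0,\infty)$. It
is admissible at $x\in\DD$ for a family of mappings $\Go_\al\colon\YY\to\XX$ if
\begin{equation}\label{eq:adm}
 \al^*(\delta,y^\delta)\to0
 \quad\text{and}\quad
 \norm{\Go_{\al^*(\delta,y^\delta)}(y^\delta)-x}\to0
 \qquad\text{as }\delta\to0\,,
\end{equation}
uniformly in $y^\delta\in B_\delta(\Fo(x))$. The family is a regularization of the
right inverse $\Go_0$ if every $\Go_\al$ is continuous and there is an admissible
parameter choice at every $x\in\Go_0\Fo(\DD)$.
\end{definition}

This wording allows $\al^*$ to vary with $x$. A stricter reading asks for one
$\al^*$ that is admissible at every $x$. We prove the conclusion in the strict form,
so both readings are covered.

\subsection{Regularizing networks}

Next we recall \cite[Definitions~2.2 and~2.3]{BHHS}.

\begin{definition}[Data-consistent network]\label{def:dc}
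A Lipschitz continuous mapping $\nn_0\colon\XX\to\XX$ is data-consistent if every
$z\in\Go_0\Fo(\DD)$ satisfies $\nn_0(z)\in\DD$ and $\Fo\nn_0(z)=\Fo(z)$.
\end{definition}

In this case $\Fo\nn_0\Go_0=\Fo\Go_0=\id$, so that $\nn_0\Go_0$ is another right
inverse of $\Fo$.

\begin{definition}[Regularizing networks]\label{def:net}
The mappings $\Ro_\al=\nn_\al\Go_\al$, $\al>0$, form a family of regularizing
networks under the following conditions.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=0em]
\item\label{r1} The family $(\Go_\al)_{\al>0}$ is a regularization of $\Go_0$.
\item\label{r2} The mappings $\nn_\al\colon\XX\to\XX$, $\al>0$, have a common
 Lipschitz constant $L$.
\item\label{r3} There is a data-consistent $\nn_0$ such that
 $\Ro_\al(y)\to\nn_0\Go_0(y)$ as $\al\to0$, for every $y\in\Fo(\DD)$.
\end{enumerate}
\end{definition}

\subsection{Convergence analysis}

\begin{theorem}[Convergence]\label{thm:main}
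Let $(\Ro_\al)_{\al>0}$ be a family of regularizing networks. Then it is a
regularization of $\nn_0\Go_0$, and one and the same parameter choice is admissible
at all $x\in\nn_0\Go_0\Fo(\DD)$.
\end{theorem}

\begin{proof}
Each $\Ro_\al$ is a composition of continuous mappings. For $\delta>0$ and
$y^\delta\in\YY$, pick $\al^*=\al^*(\delta,y^\delta)>0$ with
$J(\al^*)\le\delta+\inf_{\al>0}J(\al)$, where
\begin{equation}\label{eq:J}
 J(\al)\coloneqq\al+\diam\Ro_\al(B_\delta(y^\delta))\,.
\end{equation}
(If $J\equiv\infty$, any $\al^*$ will do.) Now let $x=\nn_0\Go_0(y)$ with
$y\in\Fo(\DD)$, so that $\Fo(x)=y$. If $y^\delta\in B_\delta(y)$, then
$y\in B_\delta(y^\delta)\subseteq B_{2\delta}(y)$. Hence, for every $\beta>0$,
\begin{equation}\label{eq:key}
 \al^*+\norm{\Ro_{\al^*}(y^\delta)-\Ro_{\al^*}(y)}
 \;\le\;J(\al^*)\;\le\;
 \delta+\beta+\diam\Ro_\beta(B_{2\delta}(y))\,.
\end{equation}
The right side does not involve $y^\delta$, and it tends to $\beta$ as $\delta\to0$
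because $\Ro_\beta$ is continuous at $y$. Since $\beta$ is arbitrary, both terms on
the left tend to zero, uniformly in $y^\delta\in B_\delta(y)$. From $\al^*\to0$ and
\ref{r3} we get $\Ro_{\al^*}(y)\to x$, and therefore $\Ro_{\al^*}(y^\delta)\to x$,
again uniformly.
\end{proof}

\begin{remark}[Hypotheses and variants]\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0.2em]
\item Conditions \ref{r1} and \ref{r2} were used only for the continuity of
 $\Ro_\al$. In particular, the Lipschitz constants of the networks may grow
 arbitrarily fast as $\al\to0$.

\item With \ref{r2}, the rule can be fixed before any network is trained. Replace
 $\Ro$ by $\Go$ in \eqref{eq:J} and \eqref{eq:key}. Then $\al^*$ and
 $\norm{\Go_{\al^*}(y^\delta)-\Go_{\al^*}(y)}$ tend to zero uniformly. Since
 $\norm{\Ro_{\al^*}(y^\delta)-\Ro_{\al^*}(y)}$ is at most $L$ times the latter, the
 proof ends as before. This rule is admissible for all families of regularizing
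 networks built on $(\Go_\al)_{\al>0}$.

\item If the rule may depend on $x$, the argument is shorter still. Let $\al^*$
 minimize $\al+\norm{\Ro_\al(y^\delta)-x}$ up to $\delta$. The value attained is at
 most $\delta+\beta+\sup_{v\in B_\delta(y)}\norm{\Ro_\beta(v)-x}$, which tends to
 zero if first $\delta\to0$ and then $\beta\to0$.
\end{enumerate}
\end{remark}

The proof in \cite{BHHS} works instead with an arbitrary parameter choice $\gamma$
that is admissible for $(\Go_\al)_{\al>0}$. Its last step requires
\begin{equation}\label{eq:mixed}
 \Go_{\gamma(\delta,y^\delta)}(y)\to\Go_0(y)\qquad\text{as }\delta\to0\,.
\end{equation}
Here the parameter belongs to the noisy data while the argument is the exact data,
and \eqref{eq:adm} says nothing about this combination. The next example, which is
not needed for our proofs, shows that \eqref{eq:mixed} can fail and that $\gamma$
need not be admissible for $(\Ro_\al)_{\al>0}$.

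\begin{example}[Admissibility is not inherited]\label{ex:fail}
Take $\XX=\YY=\DD=\R$ and $\Fo=\Go_0=\nn_0=\id$. The hat function
$h_\al(t)\coloneqq\max\{0,1-|t/\al-1|\}$ equals $1$ at $t=\al$ and vanishes outside
$(0,2\al)$. For irrational $\al$ put $\Go_\al=\nn_\al=\id$, and for rational
$\al>0$ put
\[
 \Go_\al(t)\coloneqq t+1-h_\al(t)\,,\qquad\nn_\al(t)\coloneqq t-1\,.
\]
Then \ref{r2} holds with $L=1$. Each $\Ro_\al$ equals $\id$ or $\id-h_\al$, and
$h_\al\to0$ pointwise, which gives \ref{r3}. Let $\gamma(\delta,v)\coloneqq v$ if
$v$ is a rational number in $(0,\delta)$, and let $\gamma(\delta,v)$ be an
irrational number in $(0,\delta)$ otherwise. In both cases $\gamma(\delta,v)<\delta$
and $\Go_{\gamma(\delta,v)}(v)=v$. Thus $\gamma$ is admissible for
$(\Go_\al)_{\al>0}$ at every $x$, and \ref{r1} holds. However, for $x=y=0$ and
rational $y^\delta\in(0,\delta)$ we have
\[
 \Go_{\gamma(\delta,y^\delta)}(y)=1\,,\qquad
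 |\Ro_{\gamma(\delta,y^\delta)}(y^\delta)-x|=|y^\delta-1|\ge1-\delta\,.
\]
\end{example}

\section{Convergence rates}\label{sec:rates}

In the rate theorem of \cite{BHHS} the parameter choice is given, and the networks
$\nn_\al$ are assumed to approximate $\nn_0$ at the solutions selected by $\Go_0$.
The proof there passes through the reconstruction from exact data and ends with four
error terms. It is enough to compare directly with the selected solution. This is
the estimate of \cite[Theorem~2.8]{SAH19} for a fixed network; see
\cite[Theorem~3.11]{FGH} for a related result with varying networks. Both concern
linear problems, but the estimate does not use linearity.

\subsection{Reconstruction errors}

Fix a family of regularizing networks, any parameter choice $\al^*$ and a set
$\XX_0\subseteq\Go_0\Fo(\DD)$. For $v\in\YY$ write
$\Go^\delta(v)\coloneqq\Go_{\al^*(\delta,v)}(v)$ and
$\Ro^\delta(v)\coloneqq\Ro_{\al^*(\delta,v)}(v)$.

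\begin{definition}[Worst-case errors]
The reconstruction error of a mapping $\Go\colon\YY\to\XX$ over $\MM\subseteq\DD$,
and the network error over $\XX_0$, are
\begin{align*}
 \err(\Go,\delta,\MM)&\coloneqq
 \sup\{\norm{\Go(y^\delta)-x}\mid x\in\MM,\ y^\delta\in B_\delta(\Fo(x))\}\,,\\
 \mathcal N(\delta)&\coloneqq
 \sup\{\norm{\nn_{\al^*(\delta,y^\delta)}(z)-\nn_0(z)}\mid
 z\in\XX_0,\ y^\delta\in B_\delta(\Fo(z))\}\,.
\end{align*}
\end{definition}

\subsection{Rates for regularizing networks}

\begin{assumption}[Rate conditions]\label{ass:rate}
There is $r\in(0,1]$ such that, as $\delta\to0$,
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em,itemsep=0em]
\item\label{a1} $\err(\Go^\delta,\delta,\XX_0)=\mathcal O(\delta^r)$,
\item\label{a2} $\mathcal N(\delta)=\mathcal O(\delta^r)$.
\end{enumerate}
\end{assumption}

These are the first and third conditions of \cite[Assumption~3.3]{BHHS}. The second,
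a stability estimate for $\Go^\delta$, is not needed.

\begin{theorem}[Convergence rate]\label{thm:rate}
Put $\MM_0\coloneqq\nn_0(\XX_0)$. If Assumption~\ref{ass:rate} holds, then
$\err(\Ro^\delta,\delta,\MM_0)=\mathcal O(\delta^r)$. Conversely, this rate and
\ref{a1} together imply \ref{a2}.
\end{theorem}

\begin{proof}
Let $x=\nn_0(z)$ with $z\in\XX_0$. By data consistency,
$B_\delta(\Fo(x))=B_\delta(\Fo(z))$. For $y^\delta$ in this ball and
$\al=\al^*(\delta,y^\delta)$, condition \ref{r2} gives
\[
 \norm{(\Ro^\delta(y^\delta)-x)-(\nn_\al(z)-\nn_0(z))}
 =\norm{\nn_\al\Go_\al(y^\delta)-\nn_\al(z)}
 \le L\,\err(\Go^\delta,\delta,\XX_0)\,.
\]
Taking suprema over $z$ and $y^\delta$, we see that each of
$\err(\Ro^\delta,\delta,\MM_0)$ and $\mathcal N(\delta)$ is at most the other plus
$L\,\err(\Go^\delta,\delta,\XX_0)$. Both claims follow.
\end{proof}

\section{Conclusion}\label{sec:end}

The convergence theorem for regularizing networks follows from the single inequality
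\eqref{eq:key}, using only continuity and convergence for exact data. The rule
\eqref{eq:J} does not depend on the unknown solution. It serves to prove existence,
and we do not propose it as a numerical method. The uniform Lipschitz bound and the
accuracy of the classical method enter for convergence rates, where the rate of the
classical method is preserved exactly when the network error is of at most the same
order.

\end{document}
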